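\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\XE}{\mathcal{X}_E}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CE}{\operatorname{CE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Path Dependence and the Limits of Pareto Front Tracing with Three Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far convexity of the objectives can be relaxed when a Pareto front is traced by integrating the sensitivity equations of weighted sums. There is a sharp threshold between two and three objectives, caused by dependence on the integration path. Consider problems with a convex Pareto front, a compact connected efficient set in a ball of radius $R$ in $\R^n$, and a fixed bound $L$ on derivatives and on inverse Hessians at weighted sum minimizers. With two objectives and one exact initial solution, Euler's method covers the front to accuracy $\varepsilon$ with $O(1/\varepsilon)$ evaluations, independently of $n$ and $R$. With three objectives, $n\geq4$, and $L,R$ above absolute constants, every randomized algorithm must evaluate or return $(cR)^{n-2}$ points to achieve constant accuracy. This is close to exhaustive search. For a fixed number of polynomial objectives of fixed degree, we then consider whether tracing can reach a given weight, under the promise that a polynomially bounded and conditioned path exists if any path does. This is decidable in polynomial time for two objectives or degree at most three, and PSPACE-complete otherwise. Hardness persists for a fixed convex front and bounded condition numbers. Two planar examples show that averaging over integration directions can fail on almost all weights, and that one connected region can require arbitrarily many initial solutions when the number of turns per path is fixed.
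\end{abstract}

\section{Introduction}

When several conflicting criteria are minimized at once, a whole set of compromises takes the place of a single optimum. We are concerned with computing this set for the unconstrained problem
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in\R^n}\ f(x)=(f_1(x),\dots,f_p(x)),\qquad f\in C^2 .
\end{equation}

Pareto front tracing starts from one minimizer of a weighted sum of the objectives and integrates its sensitivity with respect to the weights. \citet{Bolten} developed this approach for $p=2$, and \citet{Loehken} extended it to arbitrary $p$. Their algorithm integrates along coordinate directions of the weight space and averages the results obtained from different directions. Their global result \citep[Theorem~3.2]{Loehken} assumes that every weighted sum is strictly convex and has a minimizer with invertible Hessian.

Their experiments suggest that less might suffice. The method covers almost all of a convex front whose objectives are not convex, and on a non-convex front it performs well with one initial solution for each locally convex part. We ask whether such observations can be turned into guarantees. The answer depends on the number of objectives. For $p\geq3$, a loop in the weight space can lead from one nondegenerate minimizer to another, and repeating the loop can lead through exponentially many of them.

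We obtain two main results. The first replaces convexity of the objectives by convexity of the front and connectedness of the efficient set, while keeping derivatives bounded and all weighted sum minimizers uniformly nondegenerate. Tracing can then reach the whole efficient set for every $p$, and for $p=2$ the number of evaluations is independent of $n$ (Theorem~\ref{thm:upper}). For $p=3$, every algorithm needs exponentially many points in $n$ (Theorem~\ref{thm:lower}). Corrector steps, other integration paths, higher derivatives and randomization do not help.

The second result concerns the weights that can be reached from a given initial solution. For well-conditioned polynomial problems, reachability is decidable in polynomial time if $p=2$ or the degree is at most three, and is PSPACE-complete for every other fixed $p$ and degree (Theorem~\ref{thm:dichotomy}). For three quartics with a fixed convex front, it is even PSPACE-hard to tell whether tracing reaches more than $99\%$ or less than $1\%$ of the weights (Theorem~\ref{thm:gap}).

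These are worst-case results, and we do not optimize constants. The hard instances have many efficient solutions with the same image, although path dependence also occurs for injective $f$. Nothing here contradicts the theorems of \citet{Loehken}, whose error analysis assumes that all paths stay in the domain of one solution.

Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:path} determines when path dependence is possible and gives two planar examples. The main results are proved in Sections~\ref{sec:oracle} and~\ref{sec:complexity}, and Section~\ref{sec:conclusions} contains conclusions.

\section{Mathematical Background and Related Work}\label{sec:background}

\subsection{Multi-objective Optimization and Weighted Sums}

A point $x$ is \emph{efficient} if no $x'$ satisfies $f(x')\leq f(x)$ componentwise and $f(x')\neq f(x)$. The efficient set is $\XE$, and $f(\XE)$ is the \emph{Pareto front}. The front is called \emph{convex} if $f(\R^n)+\R^p_+$ is convex. Following \citet{Sayin}, we measure the quality of a set $A\subset\R^n$ by its coverage error
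\[
\CE(A)=\sup_{x\in\XE}\ \inf_{x'\in A}\ \|f(x)-f(x')\|_\infty .
\]
Unmarked norms are Euclidean norms or the induced operator norms, and $\B_r(x)$ is a closed ball. We identify $\R^2$ with $\CC$.

We use the closed weight space $\Lambda=\{\lambda\in\R^p_+:\sum_i\lambda_i=1\}$ and write $f_\lambda=\sum_i\lambda_if_i$ and $H_\lambda=\nabla^2f_\lambda$. If all weights are positive, every global minimizer of $f_\lambda$ is efficient.

\subsection{The Tracing System and Its Regions}

After eliminating $\lambda_p$, the tracing system of \citet{Loehken} reads
\begin{equation}\label{eq:PDE}
\partial_{\lambda_i}x=-H_\lambda(x)^{-1}\bigl(\nabla f_i(x)-\nabla f_p(x)\bigr),\qquad i=1,\dots,p-1 .
\end{equation}
It is started at a pair in
\[
\M=\{(x,\lambda)\in\R^n\times\Lambda:\ \nabla f_\lambda(x)=0,\ H_\lambda(x)\succ0\}.
\]
By the implicit function theorem, $\M$ is locally the graph of a solution of \eqref{eq:PDE} over a relatively open subset of $\Lambda$. Conversely, integrating \eqref{eq:PDE} along a polygonal path of weights keeps $\nabla f_\lambda(x)$ constant, and the Hessian stays positive definite as long as it is invertible.

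\begin{definition}
A \emph{region} is a connected component of $\M$. It is \emph{simple} if it contains at most one pair for each weight.
\end{definition}

The region of an initial pair thus consists of all pairs that exact integration can reach along some polygonal path. It is simple precisely if the result depends only on the final weight.

\subsection{Related Work}

Continuation methods for \eqref{eq:MOP} include those of \citet{Hillermeier} and \citet{Martin}, and \citet{Manoj} continue bi-objective problems across singularities of the weight. For strongly convex problems, \citet{Hamada} describe the topology of the efficient set. Upper bounds on the cost of approximating strongly convex solution paths are given by \citet{Liu} and \citet{Dong}. That loops of parameters can permute regular solutions is the classical phenomenon of monodromy; see \citet{Hauenstein} for real polynomial systems.

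The closest earlier hardness result is due to \citet{RGK}. They show that reachability for geometric constructions with angular bisectors is NP-hard, and PSPACE-hard if one sidedness condition must hold during the motion. We borrow the ideas of storing bits in two-valued operations and of blocking a motion by an inequality. \citet{Goldberg} prove PSPACE-completeness for one-parameter homotopy methods, using paths that may reverse direction exponentially often. Neither result is stated for paths of uniformly nondegenerate minimizers. This restriction changes the problem, since it makes the one-parameter case polynomial.

Our evaluation bound ends with the hidden-bump argument of global optimization \citep{NY}. Long, well-separated paths also underlie the fixed-point lower bounds of \citet{HPV} and \citet{Rubinstein}. What is new here is that such a path can be realized within a connected efficient set of uniformly nondegenerate minimizers, without changing a convex front.

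\section{Path Dependence of Pareto Front Tracing}\label{sec:path}

\subsection{Cases Without Path Dependence}

We begin with two elementary cases. For local minimizers of cubic polynomials, see also \citet{Ahmadi}.

\begin{lemma}\label{lem:simple}
If $p=2$, or if all objectives are polynomials of degree at most three, then every region is simple.
\end{lemma}

\begin{proof}
For $p=2$, identify $\Lambda$ with $[0,1]$. Consider continuous functions on relatively open intervals whose graphs lie in $\M$. If two of them agree at one weight, they agree on their common domain, since this domain is connected and the set of agreement is open and closed in it. Hence there is a maximal such graph through any given pair, and it is open in $\M$. The local graph at any of its limit points in $\M$ meets it and is therefore contained in it by maximality. So the maximal graph is also closed in $\M$, and it is a region.

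In the second case, $H_\lambda(x)$ is affine in $x$. If $(x,\lambda),(x',\lambda)\in\M$ with $x\neq x'$, then $f_\lambda$ is strictly convex on the segment $[x,x']$ and stationary at both ends, which is impossible.
\end{proof}

\subsection{Tri-objective Examples}

In all constructions, $a_1,a_2,a_3\in\CC$ are the vertices of a triangle $T$, and
\[
w(\lambda)=\sum_{i=1}^3\lambda_ia_i,\qquad F_i(u)=\tfrac12|u-a_i|^2 .
\]
Then $w\colon\Lambda\to T$ is an affine bijection, and $\sum_i\lambda_iF_i(u)-\frac12|u-w(\lambda)|^2$ does not depend on $u$.

\paragraph{Directional Averaging}
Algorithm~1 of \citet{Loehken} works on $\Lambda_\delta=\{\lambda\in\Lambda:\min_i\lambda_i\geq\delta\}$. It starts at $\lambda_1=\lambda_2=\delta$, reaches a weight along both axis-parallel paths with one turn, and returns the mean of the results. Fix $\alpha>\delta$, choose $T$ such that $w(\lambda)=(\lambda_1-\alpha)+\ii(\lambda_2-\alpha)$, and let
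\[
f_i(z)=F_i(z^2),\qquad z\in\CC .
\]
These quartics have the same image as $F$, so the front is convex. The minimizers of $f_\lambda$ are $\pm\sqrt{w(\lambda)}$, with Hessian $4|w(\lambda)|I$.

If $\lambda_1,\lambda_2>\alpha$, the two paths bound a rectangle around the zero of $w$. Exact integration along them therefore ends at opposite square roots, and \emph{the mean is $0$ for every such weight}. As $\alpha\downarrow\delta$, these weights fill an arbitrarily large proportion of $\Lambda_\delta$. The condition number equals $1$ along both paths, and $\nabla f_\lambda(0)=0$. Thus neither the stopping rule nor the stationarity residual in \citet[Section~5.2]{Loehken} detects the failure.

\paragraph{Number of Initial Solutions}
Let $T$ contain $\B_2(0)$ in its interior, and let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $[1,2]$ and supported in $[\frac12,3]$. For large $m$ and $u=re^{\ii\theta}$, set
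\[
\psi(u)=\sqrt{1+r^2}+\frac{\chi(r)}{10m}\cos\varphi,\qquad \varphi=mr-\theta,\qquad f_i(u)=\psi(u)-\langle a_i,u\rangle .
\]
The map $f$ is injective, since the differences $f_i-f_3$ determine $u$. As $|\nabla\psi|<2$, the mean value theorem gives, for any $u,u'$, a positive weight with $f_\lambda(u)=f_\lambda(u')$. Hence every point is efficient. The set $\M$ is described by $w(\lambda)=\nabla\psi(u)$ and $\nabla^2\psi(u)\succ0$.

On the annulus $1\leq r\leq2$ we have $\partial_r\psi>0.6$. In the polar frame, the Hessian has radial entry $-\frac m{10}\cos\varphi+O(1)$, mixed entry $O(1)$ and tangential entry at least $\frac14$. For large $m$, the spiral strip $\cos\varphi\leq-\frac12$ therefore lies in a single region, whereas the Hessian is indefinite where $\cos\varphi=1$.

Consider a traced path in the annulus whose weights follow at most $k$ line segments. The phase $\varphi$ changes by less than $2\pi$. The vector $w=\nabla\psi\neq0$ turns by less than $k\pi$ and makes an acute angle with $u$, so $\theta$ changes by less than $(k+1)\pi$. Consequently, $r$ changes by less than $(k+3)\pi/m$. Every radius in $[1,2]$ reached from a given initial solution is thus within this distance of $1$, of $2$, or of the initial radius. The strip contains all radii in $[1,2]$, so tracing it requires at least $m/(4\pi(k+3))$ initial solutions. The paths of Algorithm~1 have $k=2$.

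\paragraph{Problems with a Prescribed Front}
Both lower bounds use the following way of changing the efficient set while keeping the front.

\begin{lemma}\label{lem:lift}
Let $\Phi\colon\CC\times\R^{n-2}\to[0,\infty)$ be $C^2$, and suppose that $\Phi(u,\cdot)$ has a zero for every $u\in T$. Set
\begin{equation}\label{eq:lift}
f_i(u,y)=F_i(u)+\Phi(u,y),\qquad i=1,2,3 .
\end{equation}
Then the global minimizers of $f_\lambda$ are the zeros of $\Phi$ with $u=w(\lambda)$, the efficient solutions are the zeros with $u\in T$, and the Pareto front is convex and equals $F(T)$.
\end{lemma}

\begin{proof}
The first claim follows from
\begin{equation}\label{eq:excess}
f_\lambda(u,y)-\min f_\lambda=\tfrac12|u-w(\lambda)|^2+\Phi(u,y).
\end{equation}
Let $u'$ be the projection of $u$ onto $T$, and let $\Phi(u',y')=0$. Then $f(u',y')\leq f(u,y)$, strictly if $u\notin T$ or $\Phi(u,y)>0$. Conversely, a point dominating a zero with $u=w(\lambda)$ would also minimize $f_\lambda$ and so have the same image, a contradiction. Finally, $f(\R^n)+\R^3_+=F(T)+\R^3_+$, which is convex.
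\end{proof}

\section{Evaluation Complexity for Convex Pareto Fronts}\label{sec:oracle}

\subsection{Problem Class and Upper Bounds}

For $R,L\geq1$, let $\mathcal C_p(n,R,L)$ be the class of all $f\in C^3(\R^n,\R^p)$ with the following properties.
\begin{itemize}
\item[(A1)] The Pareto front is convex.
\item[(A2)] $\XE$ is compact, connected and contained in $\B_R(0)$.
\item[(A3)] Every $f_\lambda$, $\lambda\in\Lambda$, attains its minimum, and $H_\lambda\succeq I/L$ at all its global minimizers.
\item[(A4)] $\|\nabla^2f_i\|,\|\nabla^3f_i\|\leq L$ on $\R^n$, and $\|\nabla f_i\|\leq L$ on $\XE$.
\end{itemize}
An algorithm is given an exact initial pair in
\[
\mathcal E=\{(x,\lambda)\in\XE\times\Lambda:\ x\text{ globally minimizes }f_\lambda\}.
\]
An \emph{evaluation} returns $f$ and all its existing derivatives at an adaptively chosen point. We first show that one initial pair suffices in principle.

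\begin{theorem}\label{thm:upper}
Let $f\in\mathcal C_p(n,R,L)$ and $0<\varepsilon\leq1$.
\begin{itemize}
\item[(a)] The set $\mathcal E$ lies in a single region and projects onto both $\XE$ and $\Lambda$.
\item[(b)] A fixed set of at most $(5LR/\varepsilon)^n$ points has coverage error at most $\varepsilon$.
\item[(c)] If $p=2$, Euler's method for \eqref{eq:PDE} achieves coverage error at most $\varepsilon$ with at most $C/\varepsilon$ evaluations and returned points, where $C$ depends only on $L$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The set $\mathcal E$ is compact and contained in $\M$. By (A1) and the supporting hyperplane theorem, its fiber over each $x\in\XE$ is nonempty. These fibers are convex. A partition of $\mathcal E$ into two nonempty compact sets would therefore induce such a partition of $\XE$, so $\mathcal E$ is connected. Its projection to $\Lambda$ is closed and contains all positive weights.

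(b) By (A4), each $f_i$ is $2L$-Lipschitz on the unit ball around an efficient point. Take an $\varepsilon/(2L)$-net of $\B_R(0)$ with at most $(1+4LR/\varepsilon)^n$ points.

(c) By (a) and Lemma~\ref{lem:simple}, $\mathcal E$ is the graph of a solution $x(\cdot)$ of \eqref{eq:PDE} on all of $\Lambda$. Within distance $1/(2L^2)$ of $x(\lambda)$ we have $H_\lambda\succeq I/(2L)$. In this tube, the right-hand side and its first derivatives are bounded in terms of $L$, and hence so are $x'$ and $x''$. Integrate forward and backward from the initial weight with step size $h$. While the iterates stay in the tube, their errors satisfy $e_{j+1}\leq(1+C_1h)e_j+C_1h^2$ with $C_1=C_1(L)$. For $h$ small in terms of $L$, induction gives $e_j\leq e^{C_1}h$ throughout. Every efficient point is then within $O(h)$ of an iterate, and the Lipschitz bound from (b) completes the proof.
\end{proof}

\subsection{Lower Bound for Three Objectives}

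For $p=3$, the exhaustive search in part (b) cannot be improved by much.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,L>0$ such that the following holds for $n\geq4$ and $R\geq1/c$. Suppose that a randomized algorithm makes at most $N$ evaluations, returns a set $A$ of at most $N$ points, and achieves $\CE(A)<1$ with probability at least $\frac12$ for every $f\in\mathcal C_3(n,R,L)$ and every initial pair. Then
\[
N\geq(cR)^{n-2}.
\]
This remains true for $C^\infty$ problems with one fixed Pareto front that is known in advance.
\end{theorem}

The efficient set will be a ramp that winds many times over an annulus of weights. One unknown turn carries a platform over all weights outside the annulus. Each turn moves the solution from a point $v_k$ to the next point $v_{k+1}$, and we must first arrange that these motions do not collide.

\begin{lemma}\label{lem:points}
Let $\rho=10^7$, $m\geq2$ and $S\geq2\rho$. There are points $v_0,\dots,v_M\in\B_{S+\rho}(0)\subset\R^m$ with $M+1\geq(S/\rho)^m$, mutual distances at least $\rho/2$, and $\|v_{k+1}-v_k\|\leq7\rho$, such that
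\begin{equation}\label{eq:sep}
\|(1-s)(v_k-v_l)+s(v_{k+1}-v_{l+1})\|\geq3\qquad(0\leq l<k<M,\ 0\leq s\leq1).
\end{equation}
\end{lemma}

\begin{proof}
Take a maximal $\rho$-separated subset of $\B_S(0)$. The balls of radius $\rho$ around its points cover $\B_S(0)$. Hence it has at least $(S/\rho)^m$ points, and joining points at distance at most $2\rho$ gives a connected graph. The vertices of any finite connected graph can be ordered so that consecutive ones have graph distance at most three \citep{Karaganis}. Let $q_0,\dots,q_M$ be such an order. Any choice of $v_k\in\B_{\rho/4}(q_k)$ has all the required properties except possibly \eqref{eq:sep}.

We choose the points successively. Given $v_0,\dots,v_k$ and $l<k$, put $a=v_k-v_l$ and $a'=v_{k+1}-v_{l+1}$, so that $\|a'-a\|\leq14\rho$. Suppose that $\|(1-s)a+sa'\|<3$. Then $\|a\|\leq15\rho$, which by a volume comparison holds for at most $61^m$ indices $l$. Moreover, $14\rho s\geq\|a\|-3\geq\rho/4$. Thus $v_{k+1}$ lies within $3/s\leq168$ of the line $v_{l+1}+\R a$.

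The volumes $V_m$ of the unit balls satisfy $V_m\geq2V_{m-1}/m$. Each of these cylinders therefore occupies at most the fraction $m(672/\rho)^{m-1}$ of $\B_{\rho/4}(q_{k+1})$. Since
\[
61^m\,m\,(672/\rho)^{m-1}\leq(2\cdot61^2\cdot672/\rho)^{m-1}<1,
\]
some choice of $v_{k+1}$ avoids all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=1/(100\rho)$ and apply Lemma~\ref{lem:points} with $m=n-2$ and $S=R/2$. Let $T$ be an equilateral triangle with center $0$ and inradius $10$. Set
\[
\mathcal I=\{k<M:\ \|v_k-v_0\|>8\rho\}.
\]
At most $33^m$ of the points lie within $8\rho$ of $v_0$, and $S/\rho\geq50$. Hence $|\mathcal I|\geq\frac12(S/\rho)^m$.

\emph{Construction.}
Let $\sigma$ be smooth, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. The function $\chi_{[a,b]}(t)=\sigma(t-a+1)(1-\sigma(t-b))$ equals $1$ exactly on $[a,b]$ and vanishes outside $(a-1,b+1)$. Define
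\[
\gamma(\theta)=v_0+\sum_{k=0}^{M-1}\sigma(\theta-2\pi k-1)\,(v_{k+1}-v_k).
\]
This curve moves from $v_k$ to $v_{k+1}$ on $[2\pi k+1,2\pi k+2]$ and rests otherwise. Lemma~\ref{lem:points} gives
\begin{equation}\label{eq:sepgamma}
\|\gamma(\theta)-\gamma(\theta')\|\geq3\quad\text{for distinct }\theta,\theta'\in[-2,2\pi M+1]\text{ with }e^{\ii\theta}=e^{\ii\theta'}.
\end{equation}
Let $\omega\colon\R^m\to[0,1]$ be a fixed smooth function of $\|y\|^2$ that equals $1-\frac12\|y\|^2$ near $0$, is less than $1$ for $y\neq0$, and vanishes for $\|y\|\geq1$. For $k\in\mathcal I$, put
\begin{align*}
g(re^{\ii\theta})&=1-\sigma(r-2)\bigl(1-\chi_{[2,6]}(r)\chi_{[-1,0]}(\theta)\bigr)\qquad(-\pi<\theta\leq\pi),\\
h_*(r,\theta)&=\chi_{[5,6]}(r)\,\chi_{[1,2\pi M]}(\theta),\\
h_k(r,\theta)&=h_*(r,\theta)+\bigl(1-h_*(r,\theta)\bigr)\,\sigma(r-1)\,\chi_{[2\pi k,2\pi(k+1)]}(\theta),
\end{align*}
and
\[
\Phi_k(u,y)=1-g(u)\,\omega(y-v_0)-\sum_{\theta\in\R:\ u=re^{\ii\theta}}h_k(r,\theta)\,\omega(y-\gamma(\theta)),\qquad r=|u| .
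\]
The sum vanishes for $r\leq1$, so $\Phi_k$ is smooth. Define $\Phi_*$ in the same way from $h_*$, and let $f^k$ and $f^*$ be the corresponding objectives \eqref{eq:lift}.

\emph{The efficient set.}
For fixed $u$, the function $1-\Phi_k(u,\cdot)$ is a sum of translates of $\omega$ with coefficients in $[0,1]$. By \eqref{eq:sepgamma}, the centers $\gamma(\theta)$ with nonzero coefficient are at least $3$ apart. It remains to compare them with $v_0$.

Suppose that $g(u)\neq0$, $h_k(r,\theta)\neq0$ and $\|\gamma(\theta)-v_0\|<3$. On $J_k=[2\pi k-1,2\pi(k+1)+1]$, the curve $\gamma$ stays in the segment $[v_k,v_{k+1}]$, which has distance more than $\rho$ from $v_0$. Thus $\theta\notin J_k$, so $h_k(r,\theta)=h_*(r,\theta)$ and $r>4$. Now $g(u)\neq0$ implies that $u$ has an argument $\theta'\in(-2,1)$, where $\gamma(\theta')=v_0$. By \eqref{eq:sepgamma}, $\theta=\theta'\in(0,1)$. The two centers then coincide, and their coefficients add up to
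\[
\chi_{[2,6]}(r)(1-\sigma(\theta))+\chi_{[5,6]}(r)\sigma(\theta)\leq1,
\]
with equality exactly for $5\leq r\leq6$.

Consequently $\Phi_k\geq0$, and its zero set is the union of
\begin{align*}
\text{the cap}\quad&\{(re^{\ii\theta},v_0):\ r\leq2,\ \text{or }r\leq6\text{ and }-1\leq\theta\leq0\},\\
\text{the ramp}\quad&\{(re^{\ii\theta},\gamma(\theta)):\ 5\leq r\leq6,\ 0\leq\theta\leq2\pi M\},\\
\text{the platform}\quad&\{(re^{\ii\theta},\gamma(\theta)):\ r\geq2,\ 2\pi k\leq\theta\leq2\pi(k+1)\}.
\end{align*}
The cap and the platform together project onto the whole $u$-plane, so Lemma~\ref{lem:lift} gives (A1) and the front $F(T)$. The cap meets the ramp, and each point of the platform over $T$ is joined to the ramp by a radial segment over $T$. On $\XE$ we have $|u|\leq20$ and $\|y\|\leq R/2+\rho$. This proves (A2).

\emph{Derivative bounds.}
Each point lies in the supports of at most two of the bump terms of $\Phi_k$. The function $g$ is fixed, $r\geq1$ on the support of $h_k$, and the first three derivatives of $\gamma$ are $O(\rho)$. Hence the derivatives of $\Phi_k$ up to order three are bounded by an absolute constant $C$. Since $\nabla\Phi_k=0$ on $\XE$, (A4) follows.

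At a zero of $\Phi_k$, the quadratic form $Q$ of $\nabla^2\Phi_k$ is nonnegative, and $Q(0,\dot y)=\|\dot y\|^2$ by the description of $\Phi_k(u,\cdot)$ above. Therefore
\[
\|\dot y\|^2\leq2Q(\dot u,\dot y)+2Q(\dot u,0)\leq2Q(\dot u,\dot y)+2C|\dot u|^2 .
\]
The form of $H_\lambda$ is $|\dot u|^2+Q(\dot u,\dot y)$, so $H_\lambda\succeq I/(2C+2)$. This is (A3), and $f^k\in\mathcal C_3(n,R,L)$ for an absolute constant $L$.

\emph{Hiding the platform.}
For all $k$, use the initial point $(0,v_0)$ with equal weights. The difference $\Phi_k-\Phi_*$ is supported in the closed set
\[
D_k=\{(re^{\ii\theta},y):\ r\geq1,\ \theta\in J_k,\ \|y-\gamma(\theta)\|\leq1\}.
\]
By \eqref{eq:sepgamma}, a point determines $\theta$ uniquely, so it lies in at most two of the sets $D_k$.

Fix the random choices of the algorithm and run it on $f^*$, allowing at most $N$ evaluations and $N$ returned points. For all but $4N$ indices $k\in\mathcal I$, none of these points lies in $D_k$. For such $k$, the run on $f^k$ is identical, and $\Phi_k=\Phi_*$ at the returned points. Choose $\lambda$ with $|w(\lambda)|\geq9$. Since $\Phi_*=1$ for $|u|\geq7$, equation \eqref{eq:excess} shows that every returned point $x$ satisfies
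\[
\|f^k(x)-F(w(\lambda))\|_\infty\geq f^k_\lambda(x)-\min f^k_\lambda\geq1 .
\]
Averaging over $k$ and the random choices gives $4N/|\mathcal I|\geq\frac12$. Hence $N\geq\frac1{16}(R/(2\rho))^m\geq(cR)^m$.
\end{proof}

\section{Computational Complexity of Reachability}\label{sec:complexity}

\subsection{Well-conditioned Polynomial Problems}

We now turn to explicitly given objectives. To separate path dependence from ill-conditioning, let
\[
\M_K=\{(x,\lambda)\in\M:\ \|x\|\leq K,\ I/K\preceq H_\lambda(x)\preceq KI\}.
\]

\begin{definition}
An instance of $\mathrm{Reach}(p,d)$ consists of $p$ rational polynomials of degree at most $d$ in $n$ variables, an integer $K$ in unary that bounds the absolute values of their coefficients, a rational pair $(x^0,\lambda^0)\in\M_K$, and a rational weight $\lambda^1$. It must be accepted if a path in $\M_K$ leads from $(x^0,\lambda^0)$ to a pair with weight $\lambda^1$. It must be rejected if no path in $\M$ does so.
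\end{definition}

\begin{theorem}\label{thm:dichotomy}
Fix $p,d\geq2$. The promise problem $\mathrm{Reach}(p,d)$ is solvable in polynomial time if $p=2$ or $d\leq3$. Otherwise it is PSPACE-complete.
\end{theorem}

We prove hardness in the following stronger form.

\begin{theorem}\label{thm:gap}
Let $T$ have rational vertices and contain $\B_3(0)$ in its interior. There is a constant $K_0=K_0(T)$ with the following property. Consider three quartic objectives with polynomially bounded rational coefficients and convex Pareto front $F(T)$, together with a rational initial pair in $\M_{K_0}$ whose region contains only efficient solutions. It is PSPACE-hard to distinguish between these two cases:
\begin{itemize}
\item[(yes)] every weight with $|w(\lambda)|\geq2$ is reached by a path in $\M_{K_0}$;
\item[(no)] every path in $\M$ from the initial pair stays over weights with $1<|w(\lambda)|<3$.
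\end{itemize}
\end{theorem}

If $T$ has area greater than $800\pi$, the first case covers more than $99\%$ of the weight space and the second less than $1\%$.

\subsection{Simulating Computations by Loops of Weights}

\paragraph{A Reversible Network}
A \emph{network} consists of bits $b_0,\dots,b_{N-1}$ with colors $c(j)\in\{0,1\}$ and Boolean functions $\phi_0,\dots,\phi_{N-1}$. Each $\phi_j$ vanishes at the zero state and depends on at most six bits, all of color $1-c(j)$. Each bit occurs in at most five of the functions. A \emph{round} first flips all bits of color $1$ with $\phi_j=1$ and then does the same for color $0$. Both half-rounds are involutions, so the evolution is periodic. The next lemma combines standard tools of reversible computation.

\begin{lemma}\label{lem:network}
Given a network and an initial state with $b_0=1$, it is PSPACE-hard to distinguish whether \textup{(yes)} $b_0=0$ throughout some round, or \textup{(no)} $b_0$ is never flipped.
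\end{lemma}

\begin{proof}
Take a deterministic polynomial-space machine with a unique, halting, accepting configuration, and join each configuration to its successor. The component of the accepting configuration is a tree consisting of the configurations that lead to it. Following \citet{Lange}, map a directed edge $(a,a')$ to $(a',a'')$, where $a''$ follows $a$ in the cyclic lexicographic order of the neighbors of $a'$. This permutation runs through all directed edges of each tree component. Start at an edge leaving the initial configuration. Extend the permutation by the identity to strings that encode no edge, and add a first bit, initially $0$, that is flipped whenever the current edge enters the accepting configuration.

The resulting bijection and its inverse are computable in polynomial time. Any such bijection is computed by a circuit of Toffoli and controlled-NOT gates, constructible in polynomial time, whose auxiliary wires return to their initial values (\citealp{Bennett}; \citealp[Lemma~2]{Eppstein}). We hold one auxiliary wire at $1$ to supply negations. We obtain a circuit $\Gamma=G_m\circ\dots\circ G_1$ and a string $\bar s$ such that some iterate $\Gamma^j(\bar s)$ has first bit $1$ if and only if the machine accepts. Each gate is an involution that fixes the zero string. By adding identity gates, we make $m\geq4$ even.

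Next we use a second-order update rule, cf.\ \citet{Toffoli}. Take registers $s_t$ indexed modulo $m$ and colored by the parity of $t$, with updates
\[
s_t\leftarrow s_t\oplus G_t(s_{t-1})\oplus G_{t+1}(s_{t+1}).
\]
Add a bit $b_0$ of color $1$, and let $\phi_0$ be the first bit of $s_0$. This is a network. Start with $b_0=1$, $s_0=\bar s$, $s_{-1}=G_m(\bar s)$, and all other registers zero.

If $s_t=G_t(s_{t-1})$ and all other registers vanish, then updating the color of $t+1$ erases $s_{t-1}$ and sets $s_{t+1}=G_{t+1}(s_t)$. After $j$ rounds, therefore, $s_0=\Gamma^{2j/m}(\bar s)$ if $m$ divides $2j$, and $s_0=0$ otherwise. So $b_0$ is flipped at some time if and only if the machine accepts. Since $m\geq4$, it is not flipped in the round following its first flip.
\end{proof}

\paragraph{From Bits to Square Roots}
Encode $b_j$ by $y_j=(-1)^{b_j}$, and regard $\phi_j$ as the multilinear polynomial with the prescribed values in $\{0,1\}$ on $\{\pm1\}^N$. For $y\in\CC^N$ and $\tau=(\tau_0,\tau_1)\in\CC^2$, let
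\[
P_j(y,\tau)=y_j^2-1-\tau_{c(j)}\,\phi_j(y),\qquad j=0,\dots,N-1 .
\]
Define a continuous $2\pi$-periodic function by
\[
\tau^*(\theta)=\begin{cases}(0,\ e^{2\ii\theta}-1),&0\leq\theta\leq\pi,\\ (e^{2\ii\theta}-1,\ 0),&\pi\leq\theta\leq2\pi.\end{cases}
\]
We call color $1$ active in the first case and color $0$ in the second. Let $y^*(0)$ encode the initial state. On each interval $[l\pi,(l+1)\pi]$, multiply the components of the active color with $\phi_j=1$ by $e^{\ii(\theta-l\pi)}$ and keep all others constant. The functions $\phi_j$ of the active color do not change during this motion. Since half-rounds are invertible, this defines a continuous curve $y^*$ on all of $\R$. It satisfies $P(y^*(\theta),\tau^*(\theta))=0$ and performs one round per period of $\tau^*$.

The function $\tau^*$ will be replaced by a polynomial, so we need stability that is uniform in $N$.

\begin{lemma}\label{lem:stable}
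There are absolute constants $C,\eta_0>0$ such that, for every $0<\eta\leq\eta_0$, there is an $\eta'>0$, independent of the network, with the following property. If $\|\tau-\tau^*(\theta)\|\leq\eta'$, then $P(y,\tau)=0$ has exactly one solution with $\|y-y^*(\theta)\|_\infty\leq2\eta$. It satisfies $\|y-y^*(\theta)\|_\infty\leq\eta$ and $\|D_yP(y,\tau)^{-1}\|\leq C$.
\end{lemma}

\begin{proof}
At $(y^*(\theta),\tau^*(\theta))$, the Jacobian is $J=\Delta-W$ with $\Delta=2\operatorname{diag}(y^*(\theta))$. The nonzero entries of $W$ lie in rows of the active color and columns of the other color. Hence $(\Delta^{-1}W)^2=0$ and $J^{-1}=(I+\Delta^{-1}W)\Delta^{-1}$.

Each row and column of $D_yP$ has at most seven nonzero entries. Near the given point, these are bounded and Lipschitz in the maximum norm, with absolute constants. For $\eta'\leq\eta$, we therefore have $\|J^{-1}\|=O(1)$ and $\|D_yP-J\|=O(\eta)$ on the stated ball, both in the Euclidean and in the maximum operator norm. For small $\eta$, the map $y\mapsto y-J^{-1}P(y,\tau)$ is a $\frac12$-contraction on this ball. It moves the center by $O(\eta')$, which is at most $\eta/2$ for small $\eta'$. Banach's fixed-point theorem and the Neumann series give the claims.
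\end{proof}

\paragraph{The Quartic Objectives}
We now let the angle of $w(\lambda)$ drive the network, and use $b_0$ to open a barrier.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
All constants in this proof depend only on $T$. Choose $D\geq3$ with $T\subset\B_D(0)$, let $\eta=\min\{\eta_0,D^{-4}\}$, and take $\eta'$ from Lemma~\ref{lem:stable}. By the Weierstrass theorem, there is a map $\tau\colon\R^2\to\CC^2$, whose real and imaginary parts are rational polynomials, with
\[
\|\tau(re^{\ii\theta})-\tau^*(\theta)\|\leq\eta'\quad(1\leq r\leq D),\qquad\tau(2)=0 .
\]
For the last condition, approximate within $\eta'/2$ and subtract the value at $u=2$. This map is fixed and does not depend on the network. With one more real variable $v$, consider the system
\begin{equation}\label{eq:system}
P(y,\tau(u))=0,\qquad v^2=\beta(u,y):=1-(|u|^2-4)^2\,\operatorname{Re}\frac{1-y_0}{2}.
\end{equation}
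It has the solution $y=(1,\dots,1)$, $v=1$ for every $u$. Our initial solution is $u=2$, $y=y^*(0)$, $v=1$.

For $1\leq r\leq D$, let $Y(r,\theta)$ be the solution near $y^*(\theta)$ given by Lemma~\ref{lem:stable} for $\tau(re^{\ii\theta})$. By uniqueness and compactness, $Y$ is continuous. Call a solution of \eqref{eq:system} \emph{good} if $u=re^{\ii\theta}\in T$ with $r\geq1$, $y=Y(r,\theta)$, and $\frac12\leq v^2\leq\frac32$. The initial solution is good.

\emph{Reduction of the degree.}
Split \eqref{eq:system} into real equations. Each has bounded degree and bounded coefficients and involves boundedly many variables. For each equation separately, replace its nonlinear monomials by new variables, defined successively by equations of the form $t=t't''$. This gives an equivalent system $E(u,z)=0$ of $\ell=O(N)$ equations of degree at most two, where $z\in\R^\ell$ collects $y$, $v$ and the new variables. Each component of $z$ occurs in boundedly many equations. At good solutions,
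\begin{equation}\label{eq:bounds}
\|z\|_\infty\leq C,\qquad\|D_uE\|\leq C\sqrt\ell,\qquad\|D_zE\|\leq C,\qquad\|(D_zE)^{-1}\|\leq C .
\end{equation}
The first three bounds follow from boundedness and sparsity. For the last, the Jacobian of the new equations in the new variables is block diagonal, with unit triangular blocks of bounded size. Its Schur complement in $D_zE$ is the Jacobian of \eqref{eq:system} in $(y,v)$. This matrix is block triangular with diagonal blocks $D_yP$ and $2v$, both of which have bounded inverses.

Let $\nu=\lceil\sqrt\ell\,\rceil$ and define the objectives by \eqref{eq:lift} with
\[
\Phi(u,\xi)=\frac1{2\nu^2}\|E(u,\nu\xi)\|^2 .
\]
They are quartics with polynomially bounded rational coefficients and can be written down in polynomial time. By Lemma~\ref{lem:lift}, the front is convex and equals $F(T)$. At a zero of $\Phi$, the quadratic form of $H_\lambda$ is
\begin{equation}\label{eq:form}
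|\dot u|^2+\|\nu^{-1}D_uE\,\dot u+D_zE\,\dot\xi\|^2 .
\end{equation}
By \eqref{eq:bounds}, good solutions with $\xi=z/\nu$ and $w(\lambda)=u$ give pairs in $\M_{K_0}$ for a constant $K_0$. The initial pair is rational.

\emph{All traced points are efficient.}
The subset of $\M$ on which $\Phi=0$ is closed in $\M$. At any of its points, stationarity gives $u=w(\lambda)$, and positive definiteness of \eqref{eq:form} shows that $D_zE$ is invertible. The zero therefore continues to all nearby $u=w(\lambda')$, where it minimizes $f_{\lambda'}$. Since $\M$ is locally a graph, the subset is also open. It thus contains the region of the initial pair.

\emph{The yes case.}
Follow $u=2e^{\ii\theta}$, $y=Y(2,\theta)$, $v=1$ from $\theta=0$. These solutions are good. There is a full turn during which $y_0^*(\theta)=1$. For $\theta$ in this turn and $2\leq r\leq D$,
\[
|\beta(re^{\ii\theta},Y(r,\theta))-1|\leq D^4\eta/2\leq\tfrac12 .
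\]
Given $u^1\in T$ with $|u^1|\geq2$, stop in this turn at the argument of $u^1$ and move radially to $u^1$, with $y=Y(r,\theta)$ and $v=\sqrt\beta$. The whole path consists of good solutions and hence lies in $\M_{K_0}$.

\emph{The no case.}
By periodicity of the network, $y_0^*(\theta)=-1$ for all $\theta\in\R$. A path in $\M$ from the initial pair is a path of solutions of \eqref{eq:system} with $u=w(\lambda)$. As long as $1\leq|u|\leq3$, write $u=re^{\ii\theta}$ with continuous $\theta$ starting at $0$. The distance $\|y-y^*(\theta)\|_\infty$ starts at $0$ and, by Lemma~\ref{lem:stable}, takes no value in $(\eta,2\eta]$. So it stays at most $\eta$, and $\operatorname{Re}(1-y_0)/2\geq\frac12$. At $r=1$ or $r=3$ this would give $v^2=\beta<0$. The path therefore reaches neither circle.

Lemma~\ref{lem:network} completes the proof.
\end{proof}

\subsection{Matching Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
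For $p=3$ and $d\geq4$, hardness follows from Theorem~\ref{thm:gap} with $w(\lambda^1)=3$ and a polynomially bounded $K\geq K_0$. For $p>3$, repeat the third objective.

\emph{Certified pairs.}
Let $\mu=1/K$. Compute an integer $B\geq1$, polynomial in $n$ and $K$, that bounds the first three derivatives of all $f_i$ on $\B_{K+2}(0)$. There, $\nabla f_\lambda(x)$ and $H_\lambda(x)$ are $B$-Lipschitz for the distance $\|x-x'\|+\|\lambda-\lambda'\|_1$. Put $r=\mu/(8B)$ and $\zeta=\mu r/(32B)$. Call $(z,\lambda)$ \emph{certified} if
\[
\|z\|\leq K+1,\qquad H_\lambda(z)\succeq\tfrac\mu2I,\qquad\|\nabla f_\lambda(z)\|\leq B\zeta .
\]
For rational pairs, this can be tested in polynomial time. Every pair within distance $\zeta$ of $\M_K$ is certified.

Let $(z,\lambda)$ be certified and $\|\lambda'-\lambda\|_1\leq\zeta$. Then $H_{\lambda'}\succeq\frac\mu4I$ on $\B_r(z)$, and $\|\nabla f_{\lambda'}(z)\|\leq2B\zeta$. By strong convexity, the minimizer $X(z,\lambda')$ of $f_{\lambda'}$ on this ball satisfies
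\begin{equation}\label{eq:cert}
\|X(z,\lambda')-z\|\leq\frac4\mu\|\nabla f_{\lambda'}(z)\|\leq\frac r4 .
\end{equation}
It is the only stationary point in the ball and depends continuously on $\lambda'$. All pairs $(X(z,\lambda'),\lambda')$ thus lie in one region, which we assign to $(z,\lambda)$. If $(z',\lambda')$ is another certified pair within distance $\zeta$, then $X(z',\lambda')\in\B_r(z)$, so both pairs have the same region.

\emph{Polynomial space.}
Guess, one at a time, rational certified pairs of polynomial bit size with consecutive distances at most $\zeta$. Start at $(x^0,\lambda^0)$ and accept on reaching the weight $\lambda^1$. Such a chain stays in one region. Conversely, a path in $\M_K$ yields a chain by sampling at distance $\zeta/3$ and rounding within $\zeta/3$. Since nondeterministic polynomial space equals PSPACE \citep{Savitch}, the problem is in PSPACE.

\emph{Polynomial time.}
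If $p=2$ or $d\leq3$, then by Lemma~\ref{lem:simple} the initial region is the graph of a function $x(\cdot)$. Let $\zeta'=\mu\zeta/(8B)$, and let $\mathcal G$ be a rational $\zeta'$-net of $\Lambda$ containing $\lambda^0$ and $\lambda^1$. As $p$ is fixed, it can be chosen of polynomial size.

Mark $\lambda^0$ and store $z_{\lambda^0}=x^0$. For each marked $\lambda$ and each unmarked $\lambda'\in\mathcal G$ within distance $\zeta$, compute once a point $z'$, rounded to a fixed precision, with $\|z'-X(z_\lambda,\lambda')\|\leq\zeta/4$. This is a strongly convex minimization over a ball with polynomial condition number, so it takes polynomial time. If $(z',\lambda')$ is certified, mark $\lambda'$ and store $z'$. Accept if $\lambda^1$ becomes marked.

By induction, $X(z_\lambda,\lambda')=x(\lambda')$ in every step, and $X(z',\lambda')=x(\lambda')$ whenever $z'$ is stored. So only reachable weights are marked. Conversely, a path in $\M_K$ gives a sequence in $\mathcal G$ from $\lambda^0$ to $\lambda^1$ with steps at most $3\zeta'\leq\zeta$, each member $\lambda'$ being within $\zeta'$ of a weight $\bar\lambda$ on the path. Applying \eqref{eq:cert} at $(x(\bar\lambda),\bar\lambda)$ gives
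\[
\|x(\lambda')-x(\bar\lambda)\|\leq4B\zeta'/\mu=\zeta/2 .
\]
Any pair $(z',\lambda')$ computed for this weight is thus within $\zeta/4+\zeta/2+\zeta'\leq\zeta$ of $\M_K$ and is certified. Hence the whole sequence becomes marked.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under uniform derivative and nondegeneracy bounds, a convex front and a compact connected efficient set can replace convexity of the objectives when $p=2$. When $p=3$, the same assumptions still make every efficient solution reachable, but covering the front can cost nearly as much as exhaustive search. For well-conditioned polynomial problems with a fixed number of objectives, PSPACE-hardness begins at three objectives of degree four, exactly where path dependence first becomes possible. An efficient extension of the global theory of \citet{Loehken} therefore needs further assumptions, such as a bound on the number of pairs that a region has over each weight.

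The first planar example also suggests a practical safeguard: directional approximations should be compared before they are averaged, and kept separately if they differ by more than the integration error. We leave open whether the exponent $n-2$ in Theorem~\ref{thm:lower} can be raised to $n$.

\end{document}
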